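\documentclass[final,3p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\journal{}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\rv}[1]{\boldsymbol{#1}}
\newcommand{\drm}{\mathrm{d}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\DeclareMathOperator*{\plim}{plim}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{A short proof of consistency for inverse optimal control of discounted nonlinear systems under noisy observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

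\begin{abstract}
Inverse optimal control (IOC) asks for a cost under which the behavior of an expert is optimal.
For discounted weak Feller Markov decision processes observed in additive noise, Wang, Ringh and Zhang proposed a convex IOC estimator.
Their main theorem states that its optimality residual vanishes as the sample size and two polynomial degrees grow, and their argument passes through three auxiliary optimization problems and a lemma from an earlier paper.
In this work, we give a short self-contained proof, which compares the estimate with a single strictly feasible point and yields an almost sure conclusion.
The original statement leaves the polynomial approximations unspecified.
Our proof covers every choice for which the original error bound tends to zero, and we show that a suitable choice exists for every system.
Finally, an example shows that the choice cannot be arbitrary.
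\end{abstract}

\end{frontmatter}

\section{Introduction}
An optimal controller is only as good as its cost function, and such a function is often harder to write down than to demonstrate.
Inverse optimal control (IOC) therefore estimates the cost from the trajectories of an expert.
When these trajectories are measured with noise, a basic question is whether the estimator is consistent.

Wang, Ringh and Zhang \cite{wang2026} study this question for discounted Markov Decision Processes (MDPs) with a weak Feller kernel $Q$.
From $M$ noisy trajectories, they estimate the moments of the expert's occupation measure $\mu^N$ by a Generalized Method of Moments (GMM).
A convex program with polynomial data of degree $d_\psi$ then returns a cost $\hat{\rv\theta}_\ell^\top\varphi$ and a value function $\hat{\rv\theta}_V^\top r$ of degree $d_V$.
Their main result \cite[Thm.~4.4]{wang2026} is that the violation of the Bellman equation along the expert's trajectories vanishes:
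\begin{equation}\label{eq: claim}
  \lim_{d_V\to\infty}\lim_{d_\psi\to\infty}\plim_{M\to\infty}\;
  \langle \hat{\rv\theta}_\ell^\top\varphi+\hat{\rv\theta}_V^\top(\alpha Q^*r-r),\mu^N\rangle=0 .
\end{equation}
The purpose of this paper is to prove this result by a shorter route.

\subsection{Related works}
Occupation measures were applied to IOC in \cite{pauwels2016} for deterministic systems, and in \cite{kamoutsi2024} for discounted MDPs on continuous spaces.
Consistency of a polynomial scheme without observation noise is treated in \cite{wang2025}.
The only earlier argument for \eqref{eq: claim} that we know of is the one in \cite{wang2026}.
It moves from the estimate to an optimizer of the program with exact moments, then to an optimizer of a program with exact features and doubled norm bounds, and finally to an infinite-dimensional program.
The second move repairs feasible points in both directions, and the third relies on \cite[Lem.~4.6]{wang2025}.

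The tools used below are known.
Lowering an approximate value function by a constant restores the Bellman inequality; this device appears in \cite{defarias2003,korda2017}, and in \cite{kamoutsi2024} for the inverse problem.
Strictly feasible points are the usual way to control perturbations of convex programs \cite{bonnans2000}.
Misspecified GMM is analyzed in \cite{hall2003}, and bounding the bias of a functional of interest, instead of the whole parameter, is the viewpoint of \cite{andrews2017,armstrong2021}.
As in \cite[Lem.~4.1, Lem.~4.2]{wang2026}, we test the GMM criterion at the true moments, and we use that an error in an objective costs at most twice its size.

\subsection{The contributions}
\begin{itemize}
  \item We replace the chain of programs by one observation. A strictly feasible point for the exact constraints is eventually feasible for the approximate ones, and its midpoint with the estimate is again strictly feasible. These two facts bound the residual from above and from below (Theorem~\ref{thm: main}). No result of \cite{wang2026,wang2025} and no duality theory is used.
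  \item We control the dependence on $d_\psi$. The final bound in \cite{wang2026} multiplies an approximation error by two factors that are treated as constants but depend on $d_\psi$. Our proof needs only a consequence of that bound tending to zero (Remark~\ref{rem: comparison}), and this consequence can be arranged for every system (Lemma~\ref{lem: admissible}).
  \item We show that some such requirement is unavoidable. If \eqref{eq: claim} is read as a claim about \emph{all} uniformly convergent approximations, then it is false (Proposition~\ref{prop: example}). The consistency proof does not depend on this example.
\end{itemize}

\textit{Notations:} Random variables are set in bold, and $z_{[0]}$ is the first entry of a vector $z$.
We write $\|z\|_W^2=z^\top Wz$ and $\langle f,\mu\rangle=\int f\,\drm\mu$.
For a vector-valued function, $\|f\|_\infty$ is the largest supremum norm of its components.
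Integrals without a named measure are Lebesgue integrals over the state-action set.

\section{Problem formulation}
Consider an MDP with states $\rv x_t\in X$, actions $\rv a_t\in A$, a given initial distribution, and transitions $\rv x_{t+1}\sim Q(\cdot\mid\rv\eta_t)$, where $\rv\eta_t:=(\rv x_t,\rv a_t)$.
Let $(Q^*V)(\eta):=\int_XV(x')\,Q(\drm x'\mid\eta)$.
The expert uses a Markov policy that minimizes $\mE\sum_{t\ge0}\alpha^t\bar\ell(\rv\eta_t)$, where $\alpha\in(0,1)$.

\begin{assumption}[System and cost]\label{asmp: system}
  The sets $X\subset\mR^{n_x}$ and $A\subset\mR^{n_a}$ are non-empty and compact, $Q^*$ maps continuous functions to continuous functions, and $\bar\ell=\bar\theta_\ell^\top\varphi$ for a known continuous feature vector $\varphi$.
\end{assumption}

The map $V\mapsto\min_{a\in A}(\bar\ell+\alpha Q^*V)(\cdot,a)$ is then an $\alpha$-contraction on the continuous functions on $X$.
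Let $\bar V$ be its fixed point and put $\bar\psi:=\bar\ell+\alpha Q^*\bar V-\bar V$, so that $\min_a\bar\psi(x,a)=0$ for all $x$.
Under any policy, telescoping gives
\[
  \mE\sum_{t\ge0}\alpha^t\bar\ell(\rv\eta_t)=\mE\,\bar V(\rv x_0)+\sum_{t\ge0}\alpha^t\,\mE\,\bar\psi(\rv\eta_t).
\]
A continuous function on $X\times A$ has a Borel measurable minimizer $x\mapsto a(x)$ \cite[Prop.~7.33]{bertsekas1996}, so some policy makes the last sum zero.
The expert, being optimal, does so too.
Let $\mu_t$ be the law of $\rv\eta_t$ under the expert, fix $N\ge1$, and define the probability measure $\mu^N:=\gamma\sum_{t=0}^{N-1}\alpha^t\mu_t$, where $\gamma:=(1-\alpha)/(1-\alpha^N)$.
We have shown that
\begin{equation}\label{eq: slackness}
  \bar\psi\ge0,\qquad\langle\bar\psi,\mu^N\rangle=0 .
\end{equation}

\begin{assumption}[Regularity condition]\label{asmp: regular}
  We have $\int\bar\psi>0$.
\end{assumption}
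Positive scaling of the cost does not affect the expert, so we scale $\bar\theta_\ell$ to get $\int\bar\psi=1$.

\begin{assumption}[Observation noise]\label{asmp: noise}
  The data are $M$ independent copies of $(\rv y_t)_{t=0}^N$, where $\rv y_t=\rv\eta_t+\rv v_t$ and $\rv v_t\sim\nu$ is independent of $\rv\eta_t$. The moments of $\nu$ are finite and known.
\end{assumption}

All of the above is assumed in \cite{wang2026}, where the moments of $\nu$ enter the definition of the estimator.
We do not need the remaining assumptions made there, namely the Archimedean property, stationarity of the expert, persistent excitation and non-degeneracy of $\nu$.

\section{The algorithm construction}
This section recalls the estimator of \cite{wang2026} and specifies how its design parameters are chosen.

\subsection{The polynomial approximation}
Let $r(x)\in\mR^{D_V}$ and $\phi(\eta)\in\mR^{D_\psi}$ list the monomials of degree at most $d_V$ and $d_\psi$ in graded order, where $1\le d_V\le d_\psi$.
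Then $r=G_1^\top\phi$ for some matrix $G_1$.
One chooses approximations $H^\top\phi$ of $\varphi$ and $G_2^\top\phi$ of $Q^*r$, leaving the constant $Q^*1=1$ unchanged.
For $\theta=(\theta_\ell,\theta_V)$, set
\[
  h:=\begin{bmatrix}\varphi\\ \alpha Q^*r-r\end{bmatrix},\qquad
  \Xi_\psi:=\begin{bmatrix}H,&\alpha G_2-G_1\end{bmatrix},\qquad
  \tilde h:=\Xi_\psi^\top\phi,\qquad
  F(\theta):=\langle\theta^\top h,\mu^N\rangle .
\]
Thus the quantity in \eqref{eq: claim} is $F(\hat{\rv\theta})$.
The approximation errors are denoted by
\[
  \varepsilon:=\|h-\tilde h\|_\infty,\qquad \varepsilon_Q:=\|Q^*r-G_2^\top\phi\|_\infty\le\varepsilon/\alpha .
\]

\subsection{Moment estimation from noisy observations}
Let $\rv v\sim\nu$, and let the subscript $x$ denote the state component.
The binomial theorem gives unit lower triangular matrices $\Phi_\nu$, $\Phi_{\nu_x}$ with $\mE\,\phi(\eta+\rv v)=\Phi_\nu\phi(\eta)$ and $\mE\,r(x+\rv v_x)=\Phi_{\nu_x}r(x)$.
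Put
\[
  \rv b=\begin{bmatrix}\rv b_1\\ \rv b_2\end{bmatrix}
  :=\gamma\sum_{t=0}^{N-1}\alpha^t\begin{bmatrix}\phi(\rv y_t)\\ r(\rv y_{t+1,x})\end{bmatrix},\qquad
  \Phi:=\begin{bmatrix}\Phi_\nu\\ \Phi_{\nu_x}G_2^\top\end{bmatrix},\qquad
  \bar m:=\langle\phi,\mu^N\rangle .
\]
By Assumption~\ref{asmp: noise} and the identity $\mE\,r(\rv x_{t+1})=\mE\,(Q^*r)(\rv\eta_t)$,
\begin{equation}\label{eq: misspecification}
  \mE\,\rv b-\Phi\bar m=\begin{bmatrix}0\\ \Phi_{\nu_x}\langle Q^*r-G_2^\top\phi,\mu^N\rangle\end{bmatrix}.
\end{equation}
Fix $\lambda>0$, and let $\bar W:=\diag(\bar W_1,\bar W_2)$ with $\bar W_j:=(\cov(\rv b_j)+\lambda I)^{-1}$.
Let $\hat{\rv b}$ be the sample mean of $\rv b$, and let $\hat{\rv W}$ be defined like $\bar W$ from the sample covariances.
The GMM estimator is
\begin{equation}\label{eq: gmm}
  \hat{\rv m}^M:=\argmin_{m:\;m_{[0]}=1}\|\hat{\rv b}-\Phi m\|_{\hat{\rv W}}^2 .
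\end{equation}
In \cite{wang2026}, the two rows of degree zero are deleted. They have zero residual and zero variance, so the estimator is the same.

\subsection{The complete algorithm}
Let $B:=\{\theta:\|\theta_\ell\|_1\le\beta_\ell,\ \|\theta_V\|_1\le\beta_V'\}$ and $\beta:=\beta_\ell+\beta_V'$.
The estimate $\hat{\rv\theta}$ is any solution of
\begin{equation}\label{eq: ioc}
  \min_{\theta\in B}\;\theta^\top\Xi_\psi^\top\hat{\rv m}^M
  \qquad\text{s.t.}\qquad
  \theta^\top\tilde h\ge0\ \text{ on }X\times A,\qquad \int\theta^\top\tilde h\ge1 .
\end{equation}
This is the program of \cite[Alg.~1]{wang2026} after eliminating the variable $\theta_\psi=\Xi_\psi\theta$.

Two choices remain. The first concerns the norm bounds, which \cite{wang2026} takes as large as needed. We express this as follows; Remark~\ref{rem: bounds} covers the alternative wording that the bounds are inactive.

\begin{assumption}[Norm bounds]\label{asmp: bounds}
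  The bounds depend on $d_V$ only, $\beta_\ell\ge\|\bar\theta_\ell\|_1$, and $\beta_V'\to\infty$ as $d_V\to\infty$, at any rate.
\end{assumption}

The second choice concerns $H$ and $G_2$, for whose convergence \cite{wang2026} appeals to the Stone--Weierstrass theorem.
For a vector or matrix $Y$ with $D_\psi$ rows, define its sensitivity to moment errors by
\begin{equation}\label{eq: kappa}
  \kappa(Y):=\max\left\{\|Y^\top z\|_\infty:\ z_{[0]}=0,\ \
  \|\Phi z\|_{\bar W}^2=\|\Phi_\nu z\|_{\bar W_1}^2+\|\Phi_{\nu_x}G_2^\top z\|_{\bar W_2}^2\le1\right\}.
\end{equation}

\begin{definition}\label{def: admissible}
  The approximations are \emph{admissible} if, for each $d_V$, we have $\varepsilon\to0$ and $\kappa(H)\,\varepsilon_Q\to0$ as $d_\psi\to\infty$.
\end{definition}

\begin{remark}[Comparison with the original argument]\label{rem: comparison}
  The last step in the proof of \cite[Thm.~4.4]{wang2026} needs $\varepsilon\to0$ and $C\|\Xi_\psi\|_1\varepsilon\to0$, where $\|\cdot\|_1$ is the induced norm and
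  \[
    C=\frac{2\sqrt{D_V\,\sigma_{\max}(\bar W')}\;\sigma_{\max}(\Phi_{\nu_x})}{\sqrt{\sigma_{\min}(\bar W')}\;\sigma_{\min}(\Phi')}.
  \]
  Here $\sigma_{\min},\sigma_{\max}$ are the extreme singular values, and a prime deletes the rows and columns of degree zero.
  In \eqref{eq: kappa}, $\|z\|_2$ is at most the reciprocal of the denominator of $C$.
  The numerator stays away from zero as $d_\psi\to\infty$, because $\bar W_2$ does not depend on $d_\psi$.
  Hence $\kappa(H)\,\varepsilon_Q=O(C\|\Xi_\psi\|_1\varepsilon)$, and every choice for which the original argument works is admissible.
\end{remark}

\section{Consistency analysis}
The first lemma says that the sensitivity of a fixed polynomial stays bounded as $d_\psi$ grows. As a result, admissibility places no restriction on the system.

\begin{lemma}\label{lem: admissible}
  Under Assumptions~\ref{asmp: system} and \ref{asmp: noise}, every polynomial $p=\xi^\top\phi$ satisfies $\kappa(\xi)\le\rho(p)$, where $\rho(p)<\infty$ depends only on $p$, $\nu$, $\lambda$ and $X\times A$.
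  Moreover, admissible approximations exist and can be chosen without knowing the expert.
\end{lemma}
\begin{proof}
  Let $u:=\Phi_\nu^{-\top}\xi$. Then $p^\flat:=u^\top\phi$ is the unique polynomial with $\mE\,p^\flat(\eta+\rv v)=p(\eta)$, so it does not depend on $d_\psi$.
  For $z$ as in \eqref{eq: kappa}, the Cauchy--Schwarz and Jensen inequalities give
  \[
    |\xi^\top z|^2=|u^\top\Phi_\nu z|^2\le\var(u^\top\rv b_1)+\lambda\|u\|_2^2
    \le\max_{\eta\in X\times A}\mE\,p^\flat(\eta+\rv v)^2+\lambda\|u\|_2^2=:\rho(p)^2 .
  \]
  By Stone--Weierstrass, choose $G_2$ with $\varepsilon_Q\to0$, and polynomial vectors $p_0=0,p_1,p_2,\dots$ that converge uniformly to $\varphi$.
  At degree $d_\psi$, let $H^\top\phi:=p_n$ for the largest $n\le d_\psi$ such that every component $p$ of $p_n$ satisfies $\deg p\le d_\psi$ and $\rho(p)^2\varepsilon_Q\le1$.
  Each fixed index qualifies eventually, so $\varepsilon\to0$. In addition, $\kappa(H)\,\varepsilon_Q\le\sqrt{\varepsilon_Q}\to0$.
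\end{proof}

In particular, if the features are polynomials and are left unchanged, as in the experiments of \cite{wang2026}, then $\varepsilon\to0$ alone implies admissibility.
The next lemma bounds the error in the objective of \eqref{eq: ioc}. We never need to bound the error in the full moment vector.

\begin{lemma}\label{lem: objective}
  Let Assumptions~\ref{asmp: system} and \ref{asmp: noise} hold, and fix $d_V$.
  For each $d_\psi$, the estimator $\hat{\rv m}^M$ converges almost surely to a deterministic vector $\tilde m$, and
  \[
    e:=\|\Xi_\psi^\top\tilde m-\langle h,\mu^N\rangle\|_\infty\le\varepsilon+c\,(1+\kappa(H))\,\varepsilon_Q
  \]
  with $c$ independent of $d_\psi$. Hence $e\to0$ as $d_\psi\to\infty$ for admissible approximations.
\end{lemma}
\begin{proof}
  Since $\Phi$ has full column rank, the least squares solution \eqref{eq: gmm} is continuous in $(\hat{\rv b},\hat{\rv W})$.
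  By the strong law of large numbers, it converges to the solution $\tilde m$ for $(\mE\,\rv b,\bar W)$.
  Pythagoras' theorem gives $\|\Phi(\tilde m-\bar m)\|_{\bar W}\le\|\mE\,\rv b-\Phi\bar m\|_{\bar W}$.

  Now $w\mapsto\|\Phi_{\nu_x}w\|_{\bar W_2}$ is a norm on $\mR^{D_V}$ that does not depend on $d_\psi$.
  By \eqref{eq: misspecification}, we therefore have $\|\mE\,\rv b-\Phi\bar m\|_{\bar W}\le c_0\varepsilon_Q$ with $c_0$ independent of $d_\psi$, and so
  \begin{equation}\label{eq: bias}
    \|Y^\top(\tilde m-\bar m)\|_\infty\le c_0\,\kappa(Y)\,\varepsilon_Q\qquad\text{for every }Y.
  \end{equation}
  In \eqref{eq: kappa}, the vector $G_2^\top z$ lies in the unit ball of the same norm, so $\kappa(G_2)$ is bounded in $d_\psi$.
  So is $\kappa(G_1)$, by Lemma~\ref{lem: admissible} applied to the components of $r$.
  It remains to take $Y=\Xi_\psi$ in \eqref{eq: bias}, and to note that $\kappa(\Xi_\psi)\le\kappa(H)+\kappa(G_1)+\kappa(G_2)$ and $\|\Xi_\psi^\top\bar m-\langle h,\mu^N\rangle\|_\infty\le\varepsilon$.
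\end{proof}

We can now prove the main result.
Since \eqref{eq: ioc} may have several solutions, the limit in $M$ is taken as a limit superior of an absolute deviation, as it is in the proof in \cite{wang2026}.

\begin{theorem}\label{thm: main}
  Let Assumptions~\ref{asmp: system}--\ref{asmp: noise} and \ref{asmp: bounds} hold, and take any admissible approximations.
  Then, for all large $d_V$, the program \eqref{eq: ioc} is solvable once $d_\psi$ is large, and there is a number $J_{d_V}$ such that, almost surely and for every choice of solutions,
  \[
    \lim_{d_\psi\to\infty}\limsup_{M\to\infty}\,|F(\hat{\rv\theta})-J_{d_V}|=0 .
  \]
  Moreover, $J_{d_V}\to0$ as $d_V\to\infty$.
  In particular, \eqref{eq: claim} holds almost surely with either $\limsup$ or $\liminf$ as the inner limit, and it holds as written whenever the inner limit in probability exists.
\end{theorem}
\begin{proof}
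  Consider the strictly feasible points for the exact constraints,
  \[
    S:=\left\{\theta\in B:\ \theta^\top h>0\text{ on }X\times A,\ \ \int\theta^\top h>1\right\},
    \qquad J_{d_V}:=\inf_SF\ge0 .
  \]

  \textbf{Part 1 (A good point exists):}
  Given $\delta>0$, take a polynomial $V$ within $\delta/2$ of $\bar V-\delta/(1-\alpha)$ on $X$.
  Then $\bar\ell+\alpha Q^*V-V$ differs from $\bar\psi+\delta$ by at most $(1+\alpha)\delta/2<\delta$, that is,
  \[
    \bar\psi<\bar\ell+\alpha Q^*V-V<\bar\psi+2\delta .
  \]
  For large $d_V$, the vector $\theta^\delta$ formed by $\bar\theta_\ell$ and the coefficients of $V$ lies in $B$.
  By \eqref{eq: slackness} and $\int\bar\psi=1$, it lies in $S$ and $F(\theta^\delta)\le2\delta$.
  Hence $J_{d_V}\to0$.

  \textbf{Part 2 (Comparison with one point):}
  Fix a large $d_V$ and any $\theta\in S$.
  By compactness of $X\times A$, for large $d_\psi$ the function $\psi:=\theta^\top h-\beta\varepsilon$ is still positive and has integral larger than $1$.
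  Since $\theta^\top\tilde h\ge\psi$, the point $\theta$ is feasible for \eqref{eq: ioc}. The feasible set is compact, so a solution $\hat{\rv\theta}$ exists.
  Since $(\theta+\hat{\rv\theta})^\top h\ge\psi+\hat{\rv\theta}^\top\tilde h$, the midpoint of $\theta$ and $\hat{\rv\theta}$ lies in $S$.
  This gives the first inequality below, and the optimality of $\hat{\rv\theta}$ gives the second:
  \[
    2J_{d_V}-F(\theta)\;\le\;F(\hat{\rv\theta})\;\le\;F(\theta)+2\beta\,\|\Xi_\psi^\top\hat{\rv m}^M-\langle h,\mu^N\rangle\|_\infty .
  \]
  By Lemma~\ref{lem: objective}, outside one null set for all the countably many degrees,
  \[
    \limsup_{M\to\infty}|F(\hat{\rv\theta})-J_{d_V}|\le F(\theta)-J_{d_V}+2\beta e .
  \]
  Let $d_\psi\to\infty$, and then take the infimum over $\theta\in S$.
\end{proof}

\begin{remark}[Inactive bounds]\label{rem: bounds}
  The size of the bounds was used only in Part~1.
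  Suppose instead that, for all large $d_V$, they are inactive at a minimizer $\theta^\star$ of $F$ over $\{\theta\in B:\theta^\top h\ge0,\ \int\theta^\top h\ge1\}$.
  Then $(1-s)\theta^\star+s\theta^\delta\in S$ for small $s>0$.
  Optimality of $\theta^\star$ forces $F(\theta^\star)\le F(\theta^\delta)$, so again $J_{d_V}\le2\delta$, and the theorem holds.
\end{remark}

\section{An example}
We now show that the second requirement in Definition~\ref{def: admissible} cannot be dropped.

\begin{proposition}\label{prop: example}
  There is a system that satisfies all assumptions of \cite[Sec.~2]{wang2026} and has the following property.
  For a choice of best uniform approximations $H^\top\phi$ and $G_2^\top\phi$, any bounds as in Assumption~\ref{asmp: bounds}, and all large $d_V$,
  \[
    \limsup_{d_\psi\to\infty}\liminf_{M\to\infty}F(\hat{\rv\theta})\ge\tfrac12\qquad\text{almost surely.}
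  \]
\end{proposition}
\begin{proof}
  \textbf{Part 1 (The system):}
  Let $X=A=[-1,1]$, $N=1$, $\rv x_0=1$, and let $\nu$ be standard Gaussian.
  With $\rv y:=(1,1)+\rv v$ and $p^\flat$ as in the proof of Lemma~\ref{lem: admissible}, define an inner product on polynomials modulo constants by
  \[
    (p,g):=\cov\big(p^\flat(\rv y),g^\flat(\rv y)\big)+\lambda\sum_{\mathbf d\ne0}p^\flat_{\mathbf d}\,g^\flat_{\mathbf d},
  \]
  where the subscript $\mathbf d$ selects a monomial coefficient. Let $\|\cdot\|$ be its norm.
  The map $p\mapsto p^\flat$ preserves leading terms, so the Chebyshev polynomials $T_n(x)$ satisfy $\|T_n\|\ge2^{n-1}\sqrt\lambda$.
  We can therefore choose powers of three $n_1<n_2<\cdots$ with
  \begin{equation}\label{eq: growth}
    L_k:=\|T_{n_k}\|^{1/2}\ge k\Big(16^k+\sum_{j<k}L_j^2\Big).
  \end{equation}
  Put $q_j:=4^{-j}$ for odd $j$ and $q_j:=1/L_j\le4^{-j}$ for even $j$, and define the continuous functions
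  \[
    \varphi(x,a):=\sum_{j\ge1}4^{-j}T_{n_j}(x)-a,\qquad
    f(x):=1-\sum_{j\ge1}q_j+\sum_{j\ge1}q_jT_{n_j}(x)\in[0,1].
  \]
  The next state is $1$ with probability $f(x)$ and $0$ otherwise, whatever the action.
  Thus $Q^*x^i=f$ for all $i\ge1$.
  For $\bar\theta_\ell=1/4$ we get $\bar\psi=(1-a)/4$, which has integral $1$.
  The expert always plays $a=1$, and the state stays at $1$ because $f(1)=1$.
  Hence every $\mu_t$ is the point mass at $(1,1)$. In particular, persistent excitation holds.

  Let $p=H^\top\phi$ and $g$ be obtained from $\varphi$ and $f$ by dropping the Chebyshev terms of degree above $d_\psi$, and use $g$ for every $Q^*x^i$ with $i\ge1$.
  If $n>d_\psi$ is the first dropped degree, each error attains its largest modulus with alternating signs at the $n+1$ points $\cos(i\pi/n)$.
  A better approximation would differ from ours, for fixed $a$, by a polynomial of degree less than $n$ with $n$ sign changes.
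  So these are best uniform approximations. This property of lacunary series is classical and goes back to Bernstein.

  \textbf{Part 2 (The bias diverges):}
  Fix $d_V$, and regard $z=m-\bar m$ as the functional $\xi^\top\phi\mapsto\xi^\top z$, which vanishes on constants.
  Its dual norm $\|z\|_*$ equals $\|\Phi_\nu z\|_{\bar W_1}$.
  By \eqref{eq: misspecification}, the limiting GMM criterion is
  \[
    \|z\|_*^2+\omega^{-1}\big(\tau-z(g)\big)^2,\qquad
    \tau:=f(1)-g(1),\qquad
    \omega^{-1}:=\|\Phi_{\nu_x}(0,1,\dots,1)^\top\|_{\bar W_2}^2,
  \]
  where $\omega$ does not depend on $d_\psi$. Its minimizer is $z=\tau\,(\cdot,g)/(\omega+\|g\|^2)$.

  Take $d_\psi=n_k$ with $k$ even, and let $k\to\infty$. Then $\tau\ge q_{k+1}=4^{-k-1}$.
  In terms of the unit vector $w_k:=T_{n_k}/L_k^2$, \eqref{eq: growth} gives $g=L_k(w_k+o(1))$ and $p=4^{-k}L_k^2(w_k+o(1))$ in the norm $\|\cdot\|$.
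  Therefore
  \[
    H^\top(\tilde m-\bar m)=z(p)=(1+o(1))\,\tau\,4^{-k}L_k\ge(1+o(1))\,k/4\to\infty .
  \]

  \textbf{Part 3 (The estimate has the wrong sign):}
  By Part~2, the coefficient of $\theta_\ell$ in the limiting objective $\theta^\top\Xi_\psi^\top\tilde m$ tends to $+\infty$.
  The other coefficients stay bounded, by \eqref{eq: bias} with $Y=G_1,G_2$.
  For large $d_V$, the point with $\theta_\ell=-1/4$ and constant value function $-1/(1-\alpha)$ is feasible for \eqref{eq: ioc}, since it has $\theta^\top\tilde h=1-p/4\ge2/3$.
  As $B$ is bounded, optimality yields $\limsup_k\limsup_M\hat{\rv\theta}_\ell\le-1/4$ almost surely.
  The claim now follows from
  \[
    F(\hat{\rv\theta})=\hat{\rv\theta}^\top h(1,1)=\hat{\rv\theta}^\top h(1,-1)-2\hat{\rv\theta}_\ell\ge-\beta\varepsilon-2\hat{\rv\theta}_\ell .\qedhere
  \]
\end{proof}

\section{Conclusion}
We have derived the consistency theorem of \cite{wang2026} from a least squares estimate and a comparison with one strictly feasible point.
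The proof applies to every system considered there, and to every choice of approximations for which the original error bound vanishes.
Uniform convergence of the approximations is not enough by itself, because the misspecified moment condition can bias the estimated mean of a non-polynomial feature without bound.
Refining the features slowly enough relative to the dynamics always prevents this.
Like the original theorem, the result concerns the optimality residual and does not assert that the cost parameter is identifiable.

\begin{thebibliography}{99}

\bibitem{wang2026}
Z.~Wang, A.~Ringh, H.~Zhang, Consistent inverse optimal control for infinite time-horizon discounted nonlinear systems under noisy observations, arXiv:2602.07874 (2026).

\bibitem{pauwels2016}
E.~Pauwels, D.~Henrion, J.-B.~Lasserre, Linear conic optimization for inverse optimal control, SIAM Journal on Control and Optimization 54~(3) (2016) 1798--1825.

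\bibitem{kamoutsi2024}
A.~Kamoutsi, P.~Schmitt-F\"orster, T.~Sutter, V.~Cevher, J.~Lygeros, Randomized algorithms and PAC bounds for inverse reinforcement learning in continuous spaces, arXiv:2405.15509 (2024).

\bibitem{wang2025}
Z.~Wang, H.~Zhang, A.~Ringh, Consistent inverse optimal control for discrete-time nonlinear stochastic systems, arXiv:2511.22579 (2025).

\bibitem{defarias2003}
D.~P. de~Farias, B.~Van~Roy, The linear programming approach to approximate dynamic programming, Operations Research 51~(6) (2003) 850--865.

\bibitem{korda2017}
M.~Korda, D.~Henrion, C.~N. Jones, Convergence rates of moment-sum-of-squares hierarchies for optimal control problems, Systems \& Control Letters 100 (2017) 1--5.

\bibitem{bonnans2000}
J.~F. Bonnans, A.~Shapiro, Perturbation Analysis of Optimization Problems, Springer, 2000.

\bibitem{hall2003}
A.~R. Hall, A.~Inoue, The large sample behaviour of the generalized method of moments estimator in misspecified models, Journal of Econometrics 114~(2) (2003) 361--394.

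\bibitem{andrews2017}
I.~Andrews, M.~Gentzkow, J.~M. Shapiro, Measuring the sensitivity of parameter estimates to estimation moments, Quarterly Journal of Economics 132~(4) (2017) 1553--1592.

\bibitem{armstrong2021}
T.~B. Armstrong, M.~Koles\'ar, Sensitivity analysis using approximate moment condition models, Quantitative Economics 12 (2021) 77--108.

\bibitem{bertsekas1996}
D.~P. Bertsekas, S.~E. Shreve, Stochastic Optimal Control: The Discrete-Time Case, Athena Scientific, 1996.

\end{thebibliography}

\end{document}
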